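# Graph random features are unbiased: a one-step proof

Claude

*Autonomous unpublished manuscript*

## Abstract

*Graph random features* (GRFs) use random walks on a graph with weighted adjacency matrix $\mathbf U$ to build independent matrices $\mathbf B,\mathbf B'$ with $\mathbb E[\mathbf B(\mathbf B')^\top]=(\mathbf I_N-\mathbf U)^{-2}$. This is the main theorem of Choromanski (2023). Its existing proofs expand the estimator over all the walks in the graph. We give a proof that examines a single move: in conditional expectation, a move multiplies the walker's deposit by $\mathbf U$. The only other ingredients are the geometric series and independence. The proof covers every non-degenerate sampler, including those that depend on the whole history of visits.

## 1. Introduction

A random feature map writes a kernel as the expected dot product of two random vectors, so that one can compute with the kernel matrix without forming it. Choromanski (2023) constructed such maps for kernels on the nodes of a graph. The basic case is
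$$
\mathbf K=(\mathbf I_N-\mathbf U)^{-2},
$$
where $\mathbf U$ is a weighted adjacency matrix. Up to a scalar factor, this includes the $2$-regularized Laplacian kernel. The features are built by random walkers, each of which carries a *load* and deposits it at the vertices it visits.

The main theorem of that paper says that the resulting estimator of $\mathbf K$ is unbiased. It allows the transition probabilities to depend on all earlier moves, so the walks need not be Markovian or independent of one another.

We prove the theorem in this generality by recording a walker's position and load together, as one vector. Neither the position nor the load has a simple law, but the mean of this vector obeys a linear recursion in which the sampler does not appear. The theorem is stated in Sec. 3, and the entire proof is in Sec. 4.1.

## 2. Related work

**Proofs for GRFs.** Choromanski (2023) expands the dot product of two features over pairs of walks with a common endpoint. He joins each pair into one walk, counts the $k+1$ ways to split a walk of length $k$, and applies a lemma that sums $\sum_k(k+1)\mathbf U^k$. Reid et al. (2023) give a condensed form of this argument. Reid et al. (2024a) extend the sum over walks to general power series, for the uniform sampler, and Choromanski et al. (2025) follow their analysis. Computing the mean of one feature vector and then using independence, as we do at the end of our proof, is also known (Zhang et al., 2025; Dubey et al., 2026).

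**Monte Carlo matrix inversion.** For a Markovian sampler, $\mathbf B$ is the estimator of $(\mathbf I_N-\mathbf U)^{-1}$ due to Wasow (1952), a variant of the von Neumann–Ulam method (Forsythe & Leibler, 1950). Its usual proof is again a sum over trajectories.

**Randomized iterations.** Following the mean of a random linear iteration by conditioning on the past is a standard device. We borrow it from the analysis of randomly sparsified iterations (Lim & Weare, 2017; Weare & Webber, 2023), which is the closest work in method. Our contribution is to apply it to GRFs, where it replaces all the combinatorics of walks and handles history-dependent samplers with no extra work.

## 3. Graph random features (GRFs)

### 3.1. Preliminaries

Let $\mathbf U=[u_{v,w}]\in\mathbb R^{N\times N}$ be symmetric, with nonnegative entries and spectral radius $\rho(\mathbf U)<1$. The original paper calls such a matrix *positive symmetric*; Appendix A explains why "positive" must be read entrywise. Since $\mathbf U^n\to\mathbf 0$, letting $n\to\infty$ in $(\mathbf I_N+\dots+\mathbf U^{n-1})(\mathbf I_N-\mathbf U)=\mathbf I_N-\mathbf U^n$ gives
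$$
\sum_{k\ge0}\mathbf U^k=(\mathbf I_N-\mathbf U)^{-1}.\tag{1}
$$

The set of neighbors of a vertex $v$ is $\mathrm N_v=\{w:u_{v,w}\neq0\}$. All vectors are rows, and $\mathbf e_v$ is the $v$-th standard basis vector.

### 3.2. Computing signature vectors

Fix a number of walks $m\ge1$ and a termination probability $p_{\rm term}\in(0,1)$, and put $q=1-p_{\rm term}$. A *sampler* assigns to the current vertex $v$ a probability distribution $p(v,\cdot)$ on $\mathrm N_v$. This distribution may depend arbitrarily on the history of the current walk and of the earlier walks. The sampler is *non-degenerate* if $p(v,w)>0$ for all $w\in\mathrm N_v$, whatever the history.

> **Algorithm 1** (Choromanski, 2023): the signature vector $\phi(i)$.
>
> Run $m$ walks in turn, each as follows.
>
> 1. Set $v=i$ and load $\ell=1$.
> 2. Deposit the vector $\ell\,\mathbf e_v$.
> 3. Toss a fresh coin and stop with probability $p_{\rm term}$. Stop also if $\mathrm N_v=\emptyset$.
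> 4. Draw $w$ from $p(v,\cdot)$. Set $\ell\leftarrow \ell\,\dfrac{u_{v,w}}{q\,p(v,w)}$, then $v\leftarrow w$, and return to step 2.
>
> Output $\phi(i)$, the sum of all the deposits divided by $m$.

**Theorem 3.1** (Choromanski, 2023). *Let $\mathbf B$ be the matrix with rows $\phi(1),\dots,\phi(N)$, computed with a non-degenerate sampler, and let $\mathbf B'$ be an independent copy of $\mathbf B$. Then*
$$
\mathbb E[\mathbf B(\mathbf B')^\top]=(\mathbf I_N-\mathbf U)^{-2}.
$$

## 4. Theoretical results

### 4.1. A single move gives unbiasedness

*Proof of Theorem 3.1.* Fix one of the walks started at $i$. Let $\mathbf x_k$ be its deposit after $k$ moves, with $\mathbf x_k=\mathbf 0$ if it makes fewer than $k$ moves. Thus $\mathbf x_0=\mathbf e_i$.

Condition on the whole run up to that deposit, or up to the end of the walk if that comes first. If the walker is at $v$ with load $\ell$, then $p(v,\cdot)$ is now fixed, and the conditional mean of $\mathbf x_{k+1}$ is
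$$
\sum_{w\in\mathrm N_v}\ \underbrace{q\,p(v,w)}_{\text{probability}}\cdot\underbrace{\frac{\ell\,u_{v,w}}{q\,p(v,w)}\,\mathbf e_w}_{\text{deposit}}
\;=\;\ell\,\mathbf e_v\mathbf U\;=\;\mathbf x_k\mathbf U.\tag{2}
$$
Every neighbor contributes because the sampler is non-degenerate. If the walk has already ended, then $\mathbf x_{k+1}=\mathbf 0=\mathbf x_k\mathbf U$. Hence $\mathbb E[\mathbf x_{k+1}]=\mathbb E[\mathbf x_k]\,\mathbf U$, and so $\mathbb E[\mathbf x_k]=\mathbf e_i\mathbf U^k$.

The deposits are nonnegative, so we may sum their means. By (1), the total deposit of the walk has mean $\mathbf e_i(\mathbf I_N-\mathbf U)^{-1}$. So does $\phi(i)$, which is an average of $m$ such totals. Thus $\mathbb E[\mathbf B]=(\mathbf I_N-\mathbf U)^{-1}$, and independence and symmetry give
$$
\mathbb E[\mathbf B(\mathbf B')^\top]=\mathbb E[\mathbf B]\,\mathbb E[\mathbf B']^\top=(\mathbf I_N-\mathbf U)^{-2}.\qquad\blacksquare
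$$

### 4.2. Comparison with sums over walks

The shortest earlier proof we know combines the classical sum over trajectories with independence. It already avoids the splitting count and the series lemma of the original paper. Besides (1) and independence, it still needs three steps:

1. Rewrite each coordinate of $\phi(i)$ as a sum over all walks $\omega$ in the graph, with an indicator that $\omega$ is a prefix of the sampled walk.
2. Show that the term indexed by $\omega$ has mean equal to the product of the edge weights of $\omega$.
3. Identify the sum of these products, over walks of length $k$ with given endpoints, with an entry of $\mathbf U^k$.

Equation (2) replaces all three. The cancellation in (2) is not an added cost, since step 2 performs it at every edge of $\omega$.

### 4.3. q-GRFs and history-dependent walks

The saving is larger for the reinforced walks that Choromanski (2023) proposes under the name q-GRFs. There the probabilities $p_1,\dots,p_k$ returned along a fixed walk $\omega$ are random, because they depend on the earlier walks. Step 2 then rests on the identity
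$$
\mathbb E\Big[\mathbf 1[\omega\text{ is a prefix of the sampled walk}]\prod_{s=1}^k(q\,p_s)^{-1}\Big]=1.
$$
This identity needs a conditioning argument of its own, which the original proof leaves implicit. In Sec. 4.1 the conditioning yields $\mathbf U^k$ directly.

For Markovian samplers there is also a textbook route: condition on the *first* move to get $\mathbb E[\mathbf B]=\mathbf I_N+\mathbf U\,\mathbb E[\mathbf B]$. That route needs a separate proof that $\mathbb E[\mathbf B]$ is finite. It also uses the fact that the rest of a walk is distributed as a fresh walk, which fails under reinforcement. Our proof needs no such restart property, and finiteness follows from the recursion.

## 5. Conclusion

GRFs are unbiased because each move of a walker is, in conditional expectation, a multiplication by $\mathbf U$. Iterating this fact gives the mean of $\mathbf B$ for every non-degenerate sampler, with no enumeration of walks.

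## References

Choromanski, K. Taming graph kernels with random features. *ICML*, 2023. arXiv:2305.00156.

Choromanski, K., Dubey, A., Sehanobish, A., and Reid, I. Computationally-efficient graph modeling with refined graph random features. arXiv:2510.07716, 2025.

Dubey, A., Sehanobish, A., and Choromanski, K. Walking the hypercube: Unbiased quantum partition functions without the matrix. arXiv:2612.17359, 2026.

Forsythe, G. E. and Leibler, R. A. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*, 4:127–129, 1950.

Ji, H., Mascagni, M., and Li, Y. Convergence analysis of Markov chain Monte Carlo linear solvers using Ulam–von Neumann algorithm. *SIAM J. Numer. Anal.*, 51(4):2107–2122, 2013.

Lim, L.-H. and Weare, J. Fast randomized iteration: Diffusion Monte Carlo through the lens of numerical linear algebra. *SIAM Review*, 59(3):547–587, 2017.

Reid, I., Choromanski, K., and Weller, A. Quasi-Monte Carlo graph random features. arXiv:2305.12470, 2023.

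Reid, I., Choromanski, K., Berger, E., and Weller, A. General graph random features. *ICLR*, 2024a. arXiv:2310.04859.

Wasow, W. R. A note on the inversion of matrices by random walks. *Math. Tables Aids Comput.*, 6:78–81, 1952.

Weare, J. and Webber, R. J. Randomly sparsified Richardson iteration: A dimension-independent sparse linear solver. arXiv:2309.17270, 2023.

Wu, T. and Gleich, D. F. Multiway Monte Carlo method for linear systems. *SIAM J. Sci. Comput.*, 41(6):A3449–A3475, 2019.

Zhang, M., et al. Graph random features for scalable Gaussian processes. arXiv:2509.03691, 2025.

## A. Appendix: weights of both signs

This appendix is not needed for Theorem 3.1. It shows that the same proof covers every real symmetric matrix for which the estimator is integrable. Write $|\cdot|$ for the entrywise absolute value. The condition $\rho(|\mathbf U|)<1$ below is familiar from Markovian Monte Carlo solvers (Ji et al., 2013; Wu & Gleich, 2019).

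**Theorem A.1.** *Run Algorithm 1 with a non-degenerate sampler on any real symmetric $\mathbf U$. Then $\mathbf B(\mathbf B')^\top$ is integrable if and only if $\rho(|\mathbf U|)<1$. In that case its mean is $(\mathbf I_N-\mathbf U)^{-2}$.*

*Proof.* Computation (2), applied to the absolute values of the deposits, gives $\mathbb E|\mathbf x_k|=\mathbf e_i|\mathbf U|^k$.

Suppose that $\rho(|\mathbf U|)<1$. Then $|\mathbf U^k|\le|\mathbf U|^k\to\mathbf 0$, so (1) holds. Also $\sum_k\mathbb E|\mathbf x_k|$ is finite, so we may still sum the means of the deposits. The rest of Sec. 4.1 is unchanged.

Conversely, suppose that $\mathbf B(\mathbf B')^\top$ is integrable. With positive probability, and independently of $\mathbf B$, all the walks for $\mathbf B'$ stop at once, so that $\mathbf B'=\mathbf I_N$. Hence $\mathbf B$ is integrable.

Consider the last walk from $i$. Toss its coins in advance, and let $T$ be the number of tosses before the first "stop", so that $\mathbb P(T=k)=p_{\rm term}q^k$. Let $\mathbf z_0,\mathbf z_1,\dots$ be the deposits it would make if every coin said "continue". Let $\mathbf s_k$ be $\mathbf z_0+\dots+\mathbf z_k$ plus all the deposits of the earlier walks from $i$. Both sequences are independent of $T$, and
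$$
\mathbf x_k=\mathbf 1[T\ge k]\,\mathbf z_k,\qquad m\,\phi(i)=\mathbf s_T.
$$
Therefore $\sum_k q^k\,\mathbb E\|\mathbf s_k\|_1=\mathbb E\|\mathbf s_T\|_1/p_{\rm term}$ is finite. Since $\mathbf z_k=\mathbf s_k-\mathbf s_{k-1}$ for $k\ge1$,
$$
\sum_{k\ge1}\big\|\mathbf e_i|\mathbf U|^k\big\|_1=\sum_{k\ge1}q^k\,\mathbb E\|\mathbf z_k\|_1\le(1+q)\sum_{k\ge0}q^k\,\mathbb E\|\mathbf s_k\|_1<\infty.
$$
This holds for every $i$, so $|\mathbf U|^k\to\mathbf 0$, that is, $\rho(|\mathbf U|)<1$. $\blacksquare$

For example, let $\mathbf U=0.9\,\mathbf I_3-0.2\,\mathbf J$, where $\mathbf J$ is the $3\times3$ all-ones matrix. Its eigenvalues are $0.9$, $0.9$ and $0.3$, but $\rho(|\mathbf U|)=1.1$, so the estimator is not integrable. Theorem 3.1 would therefore be false if "positive" were read as "positive definite".
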